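# A Short Proof of the Individual Regret Bound for Center-Based Cooperative Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Yi (2023, Theorem 3.3.1) bounds the regret of every agent in a network that runs the center-based follow-the-regularized-leader (CFTRL) algorithm on a non-stochastic bandit with communication delays. We give a short, self-contained proof for the same algorithm and learning rates. The idea is to analyze the neighbors of a center first, and to deduce the regret of all other agents, including the center, from theirs. This removes the multiplicative stability lemma of the original proof, and with it the assumption that the horizon is large. With a hybrid regularizer, the same argument gives each agent $v$ regret $O(\sqrt{KT/|\mathcal N(v)|}+\sqrt{dT\log K})$, for $K$ arms, horizon $T$, edge delay $d$ and neighborhood $\mathcal N(v)$.

## 1 Introduction

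Agents that face a common bandit problem can learn faster by sharing their observations. In a center-based protocol, a few well-connected agents compute action distributions and the others copy them. Copies arrive late, so a center learns mostly from samples of a distribution that it has already abandoned. The challenge in the analysis is to show that these samples remain useful.

Chapter 3 of the thesis of Yi (2023), based on Yi and Vojnović (2023), studies this protocol with the Tsallis entropy regularizer. Its Theorem 3.3.1 gives every agent $v$, with center $C(v)$, the regret bound

$$
R_T^v=O\left(\sqrt{\frac{KT}{|\mathcal N(v)|}}+d\log(K)\sqrt{|\mathcal N(C(v))|\,T}\right), \tag{1}
$$

provided that $K\ge\max_v|\mathcal N(v)|$ and $T\ge36(d+1)^2K\max_c|\mathcal N(c)|$, where $c$ ranges over centers. We take this to be the main theorem of the thesis. Its later chapters concern different models, which we do not treat.

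The original proof has three stages.

1. It splits the regret of a center $c$ into three sums of Fenchel conjugates, which are bounded using three lemmas of Zimmert and Seldin (2020).
2. The resulting bound involves the ratio $p_t^c(i)/p_{t-d}^c(i)$ between the probabilities with which the center and its neighbors play arm $i$. This ratio is controlled by a two-sided multiplicative stability lemma, proved by induction over time. The condition on $T$ enters here.
3. The stability lemma is used again to pass from the center to the other agents.

### 1.1 Contributions

We prove (1) for every $T\ge1$, with explicit constants. We first bound the regret of a *neighbor* of the center. Its distribution is the one that generates most of the samples, so no ratio appears. Every other agent, including the center, plays a time shift of the same sequence of distributions. A single one-sided inequality handles both the neighbor's regret and the cost of the shift.

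The proof uses no conjugates, no multiplicative stability and no separate treatment of the initial rounds. It also bypasses a gap in the printed proof of the stability lemma (Yi, 2023, Lemma 3.3.3). That proof treats the loss estimator as supported on the center's own arm, whereas it can have $|\mathcal N(c)|$ nonzero coordinates.

As a by-product, we obtain one algorithm with both the $\sqrt K$ and the $\sqrt d$ scaling. Whether such an algorithm exists is asked in Chapter 7 of the thesis.

### 1.2 Related work

**Cooperative bandits.** Cesa-Bianchi et al. (2019) introduced the communication model and the cooperative loss estimator. Bar-On and Mansour (2019) introduced the center-based protocol and the graph partition used here, and analyzed them for Exp3. Their proof also starts from the center and uses multiplicative stability. We borrow their idea of charging a time shift to the expected movement of the iterates, and their device of capping degrees. Lemma 3.4 below is their Theorem 8 with a general cap, and we include a proof for completeness. Qiu et al. (2026) improve the thesis's bounds for agent-dependent losses, which is a different setting. We know of no proof of (1) other than that of Yi and Vojnović.

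**Delayed feedback.** The closest technique is that of György and Joulani (2021). They compare single-agent delayed Exp3 with a look-ahead iterate through a one-sided inequality, in order to avoid probability ratios. Lemma 3.2 is the analogue of their inequality for our regularizers. It rests on the monotonicity of a Lagrange multiplier, a standard fact that Yi (2023) also uses. The look-ahead iterate is handled by the be-the-leader argument (Kalai and Vempala, 2005). Van der Hoeven et al. (2023) develop this decomposition for general FTRL under stability conditions.

Applied to the center, the look-ahead method still leaves the ratio $p_t^c(i)/p_{t-d}^c(i)$. Our new step is to apply it to the neighbors. The hybrid regularizer of Section 3.2 is due to Zimmert and Seldin (2020).

### 1.3 Organization of this paper

Section 2 fixes the model. Section 3 states the algorithms, the theorems and the lemmas behind them. All proofs are in Section 4, and Section 5 concludes.

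## 2 Problem formulation

There are $K\ge2$ arms, and $\mathcal P_{K-1}$ denotes the set of distributions over them. The agents are the vertices of a finite undirected graph. The set $\mathcal N(v)$ consists of $v$ and its neighbors. Loss vectors $\ell_1,\dots,\ell_T\in[0,1]^K$ are fixed in advance.

At step $t$, agent $v$ draws an arm $I_t(v)$ from a distribution $p_t^v$ and sees its loss. Given the past, the draws of different agents are independent. Each agent reports its arm, loss and distribution to its neighbors, with a delay of $d\ge1$ steps. The individual regret of $v$ is

$$
R_T^v=\mathbb E\sum_{t=1}^T\langle p_t^v,\ell_t\rangle-\min_i\sum_{t=1}^T\ell_t(i).
$$

We write $\mathbb E_t$ for expectation conditional on all draws before step $t$. Logarithms are natural.

## 3 Algorithms and regret upper bounds

### 3.1 The center-based algorithm

**The partition.** CFTRL uses the following construction of Bar-On and Mansour (2019), with cap $\kappa=K$. Put $\mu(v)=\min\{|\mathcal N(v)|,\kappa\}$ and $\rho=e^{-1/6}$.

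Given a set of centers at pairwise distance at least 3, call an agent *free* if it is neither a center nor adjacent to one. A *route* is a walk $w_0,\dots,w_k$ in which $w_0$ is a center and $w_2,\dots,w_k$ are free. Its value is $\rho^k\mu(w_0)$. The *mass* $M(v)$ is the largest value of a route ending at $v$, or zero if there is none. Thus:

- a center $c$ has mass $\mu(c)$;
- each neighbor of $c$ has mass $\rho\mu(c)$;
- a free agent has $\rho$ times the largest mass among its neighbors.

An agent $v$ is *unsatisfied* if $M(v)<\mu(v)$ and it is at distance at least 3 from all centers. Starting with no centers, repeatedly make an unsatisfied agent of largest degree a center, until no agent is unsatisfied.

The parent of a neighbor of a center is that center. The parent of a free agent is a neighbor of largest mass. Following parents leads from $v$ to its center $C(v)$, and agents with the same center form a component. Let $d(v)$ be the distance from $v$ to $C(v)$ within its component. Every neighbor $u$ of a center $c$ has $C(u)=c$ and $d(u)=1$.

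**The policy.** Fix a center $c$ with learning rate $\eta$. Its loss estimators are

$$
\hat\ell_t(i)=\frac{\ell_t(i)}{q_t(i)}\,\mathbb I\{I_t(u)=i\text{ for some }u\in\mathcal N(c)\},
\qquad
q_t(i)=1-\prod_{u\in\mathcal N(c)}\bigl(1-p_t^u(i)\bigr).
$$

Set $\hat\ell_t=0$ for $t\le0$ and $\hat L_t=\sum_{s<t}\hat\ell_s$. For integers $t\le T+1$, define

$$
x_t=\operatorname*{argmin}_{p\in\mathcal P_{K-1}}\bigl\{\langle p,\hat L_t\rangle+F(p)\bigr\},
\qquad
F(p)=\sum_if(p(i)),\qquad f(z)=-\frac{2\sqrt z}{\eta}.
$$

The distribution $x_t$ is determined by the draws before step $t$, and it is uniform for $t\le1$.

At step $t$ the center knows $\hat L_{t-d}$, which the thesis denotes by $\hat L_t^{c,obs}$, and plays $x_{t-d}$. Each hop away from the center adds a delay of $d$. Hence every agent $v$ in the component plays

$$
p_t^v=x_{t-(d(v)+1)d},\qquad t=1,\dots,T. \tag{2}
$$

This formula includes the initial rounds of uniform play.

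**Individual regret upper bound.** The following theorem implies (1) and places no condition on $T$.

**Theorem 3.1.** *Let $K\ge\max_v|\mathcal N(v)|$, and run CFTRL with $\eta=\sqrt{|\mathcal N(c)|/(3T)}$ at each center $c$. For every $T\ge1$ and every agent $v$,*

$$
R_T^v\le10\sqrt{\frac{KT}{|\mathcal N(v)|}}+(12+7\log K)\,d\sqrt{|\mathcal N(C(v))|\,T}.
$$

The proof, in Section 4.4, rests on three lemmas. The first limits how fast a probability can fall. We never need to limit the factor by which it can grow. Write $h(z)=1/f''(z)=2\eta z^{3/2}$.

**Lemma 3.2.** *For all integers $s\le t\le T+1$ and every arm $i$,*

$$
x_s(i)-x_t(i)\le h(x_s(i))\sum_{r=s}^{t-1}\hat\ell_r(i).
$$

Using this inequality once for the neighbors of the center, and once for the time shift, gives a bound for every learning rate.

**Lemma 3.3.** *Let $m=|\mathcal N(C(v))|$, and let $\eta>0$ be the learning rate of $C(v)$. Then*

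$$
R_T^v\le\frac{2\sqrt K}{\eta}+\frac{4\eta T\sqrt K}{m}+2\eta\,(d(v)+4)\,dT.
$$

The last lemma concerns only the graph.

**Lemma 3.4** (Bar-On and Mansour, 2019). *For every cap $\kappa>0$ and every agent $v$,*

$$
\mu(v)\le e^{1-d(v)/6}\,\mu(C(v)).
$$

### 3.2 A variant with a hybrid regularizer

The bound of Theorem 3.1 is linear in $d$. Changing the regularizer and the cap reduces this to $\sqrt d$.

**Theorem 3.5.** *Run the algorithm of Section 3.1 with $\kappa=K/(d\log K)$ and, at each center $c$,*

$$
f(z)=-\frac{2\sqrt z}{\eta}+\frac{z\log z}{\zeta},
\qquad
\eta=\sqrt{\frac{|\mathcal N(c)|}{3T}},
\qquad
\zeta=\sqrt{\frac{\log K}{dT}}.
$$

*On every graph, for every $T\ge1$ and every agent $v$,*

$$
R_T^v\le22\max\left\{\sqrt{\frac{KT}{|\mathcal N(v)|}},\ \sqrt{dT\log K}\right\}.
$$

The proof is in Section 4.5.

**Remark.** This is the rate stated as a lower bound in Yi (2023, Theorem 3.4.1). We do not claim that it is optimal for each agent, because the degree term of that lower bound does not hold on every graph. Take a star with $m\ge3$ vertices, $d=1$, $K=m^2$ and $T\ge K$. By (7) below, CFTRL gives each leaf regret at most $12K^{1/4}\sqrt T$, although a leaf has $|\mathcal N(v)|=2$.

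## 4 Proofs

### 4.1 Proof of Lemma 3.2

The function $f'$ is strictly increasing and concave, with $f'(0+)=-\infty$. Hence $x_t$ has positive coordinates, and $f'(x_t(i))=\lambda_t-\hat L_t(i)$ for a multiplier $\lambda_t$ that does not depend on $i$.

We have $\hat L_t\ge\hat L_s$ coordinatewise. So $\lambda_t<\lambda_s$ would force $x_t(i)<x_s(i)$ for all $i$, which is impossible for two distributions. Thus $\lambda_t\ge\lambda_s$, and concavity of $f'$ gives

$$
\hat L_s(i)-\hat L_t(i)\le f'(x_t(i))-f'(x_s(i))\le f''(x_s(i))\bigl(x_t(i)-x_s(i)\bigr).
$$

Multiply by $-h(x_s(i))$. ∎

### 4.2 Proof of Lemma 3.3

By definition, $\mathbb E_t\hat\ell_t(i)=\ell_t(i)\le1$ and $\mathbb E_t\hat\ell_t(i)^2\le1/q_t(i)$. Also, for every positive distribution $p$,

$$
\max F-\min F\le\frac{2\sqrt K}{\eta},
\qquad
\sum_ih(p(i))\le2\eta,
\qquad
\sum_i\frac{h(p(i))}{p(i)}\le2\eta\sqrt K. \tag{3}
$$

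**The neighbors.** Put $y_t=x_{t-a}$, where $a=2d$ if $m\ge2$ and $a=d$ if $m=1$. By (2), $y_t$ is played by all neighbors of the center, or by the center itself if it has none. In either case at least $m/2$ agents of $\mathcal N(C(v))$ play $y_t$. Therefore

$$
1-q_t(i)\le e^{-my_t(i)/2}\le\frac1{1+my_t(i)/2},
\qquad\text{so}\qquad
\frac1{q_t(i)}\le1+\frac{2}{m\,y_t(i)}.
$$

Apply Lemma 3.2 to the indices $t-a$ and $t+1$, and then use (3):

$$
\begin{aligned}
\mathbb E\langle y_t-x_{t+1},\hat\ell_t\rangle
&\le\mathbb E\sum_ih(y_t(i))\sum_{r=t-a}^{t}\hat\ell_r(i)\hat\ell_t(i)\\
&\le\mathbb E\sum_ih(y_t(i))\left(a+\frac1{q_t(i)}\right)
\le2\eta(a+1)+\frac{4\eta\sqrt K}{m}.
\end{aligned} \tag{4}
$$

For the second inequality, take $\mathbb E_t$ in every term, and then $\mathbb E_r$ in the $a$ terms with $r<t$. This is valid because $y_t$ is determined before step $t-a\le r$.

Let $i^*$ be a best arm, and let $\Phi_t=\langle x_t,\hat L_t\rangle+F(x_t)$. Minimality of $x_t$ gives $\Phi_{t+1}\ge\Phi_t+\langle x_{t+1},\hat\ell_t\rangle$. Summing, and comparing $x_{T+1}$ with the point mass at $i^*$, we get

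$$
\sum_{t=1}^T\langle x_{t+1},\hat\ell_t\rangle\le\Phi_{T+1}-\Phi_1\le\hat L_{T+1}(i^*)+\max F-\min F.
$$

Take expectations and add (4) for $t=1,\dots,T$. The estimators are unbiased and $a+1\le3d$, so

$$
\mathbb E\sum_{t=1}^T\langle y_t,\ell_t\rangle-\sum_{t=1}^T\ell_t(i^*)
\le\frac{2\sqrt K}{\eta}+\frac{4\eta T\sqrt K}{m}+2\eta\cdot3dT. \tag{5}
$$

**The time shift.** Let $s\le s'$. The positive and negative parts of $x_s-x_{s'}$ have equal sums, and $\ell_t\in[0,1]^K$. Hence Lemma 3.2 and (3) give

$$
\mathbb E\bigl|\langle x_s-x_{s'},\ell_t\rangle\bigr|
\le\mathbb E\sum_i\bigl(x_s(i)-x_{s'}(i)\bigr)^+
\le\mathbb E\sum_ih(x_s(i))\sum_{r=s}^{s'-1}\hat\ell_r(i)
\le2\eta(s'-s). \tag{6}
$$

By (2), $p_t^v$ and $y_t$ are terms of the sequence $(x_s)$ whose indices differ by at most $(d(v)+1)d$. This includes the case where $v$ is the center. By (6), replacing $y_t$ with $p_t^v$ in (5) costs at most $2\eta(d(v)+1)dT$. ∎

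### 4.3 Proof of Lemma 3.4

It suffices to show that the final masses satisfy $M(v)\ge\rho^6\mu(v)$. Indeed, each step to a parent multiplies the mass by $1/\rho$ and stays in the component, so $M(v)\le\rho^{d(v)}\mu(C(v))$.

If no center is within distance 2 of $v$, the stopping rule gives $M(v)\ge\mu(v)$. Otherwise, let $c$ be the first such center to be chosen. Just before this choice, $v$, $c$ and all their neighbors are free. If $v$ is then unsatisfied, the greedy rule gives $\mu(c)\ge\mu(v)$. If it is not, the masses at that moment satisfy $\mu(c)>M(c)\ge\rho^2M(v)\ge\rho^2\mu(v)$. In both cases $\mu(c)\ge\rho^2\mu(v)$.

From then on, as long as $v$ is free or lies in $\mathcal N(c)$, a shortest path from $c$ to $v$ is a route. So $M(v)\ge\rho^2\mu(c)\ge\rho^4\mu(v)$.

The only other possibility is that $v$ becomes adjacent to a later center $c'$. Just before $c'$ is chosen, both $v$ and $c'$ are free, so $\mu(c')>M(c')\ge\rho M(v)\ge\rho^5\mu(v)$. The final mass of $v$ is then $\rho\mu(c')\ge\rho^6\mu(v)$. ∎

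Bar-On and Mansour, who take $\kappa=K$, ignore routes longer than $\lfloor12\log K\rfloor+1$. This changes nothing. Such routes have value below $1/K\le1/2$, whereas every threshold $\mu(v)$ is at least 1 and every final mass is at least $2/e$.

### 4.4 Proof of Theorem 3.1

With $m=|\mathcal N(C(v))|$ and $\eta=\sqrt{m/(3T)}$, Lemma 3.3 reads

$$
R_T^v\le10\sqrt{\frac{KT}{3m}}+\frac2{\sqrt3}\,(d(v)+4)\,d\sqrt{mT}. \tag{7}
$$

The assumption on $K$ means that $\mu(u)=|\mathcal N(u)|\in[1,K]$ for all $u$. Lemma 3.4 therefore gives $|\mathcal N(v)|\le em\le3m$ and $d(v)\le6+6\log K$. Substitute these into (7). ∎

### 4.5 Proof of Theorem 3.5

For the hybrid regularizer, $f'$ is again strictly increasing and concave, with $f'(0+)=-\infty$. So Lemma 3.2 holds with

$$
h(z)=1/f''(z)\le\min\{2\eta z^{3/2},\ \zeta z\}.
$$

Apart from Lemma 3.2, Section 4.2 uses the regularizer only through the three bounds in (3). These now hold with right-hand sides $2\sqrt K/\eta+(\log K)/\zeta$, $\zeta$ and $2\eta\sqrt K$, respectively. Consequently,

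$$
\begin{aligned}
R_T^v&\le\frac{2\sqrt K}{\eta}+\frac{\log K}{\zeta}+\frac{4\eta T\sqrt K}{m}+\zeta(d(v)+4)dT\\
&=10\sqrt{\frac{KT}{3m}}+(d(v)+5)\sqrt{dT\log K}.
\end{aligned}
$$

Let $w=\kappa/\mu(v)\ge1$. Lemma 3.4 gives $\mu(v)\le3m$ and

$$
d(v)+5\le11+12\log\sqrt w\le12\sqrt w.
$$

Since $w\,d\log K=K/\mu(v)$, we obtain $R_T^v\le22\sqrt{KT/\mu(v)}$. Finally, $K/\mu(v)=\max\{K/|\mathcal N(v)|,\ d\log K\}$. ∎

## 5 Conclusions

Earlier analyses of center-based protocols needed multiplicative stability because they began with the center, while the samples come from its neighbors. Beginning with the neighbors reduces the regret analysis of CFTRL to a one-sided inequality and a telescoping sum. The resulting bound holds for all horizons and extends to a hybrid regularizer.

The argument relies on all neighbors of a center playing the same distribution. It therefore leaves open the thesis's questions about protocols without centers and about unequal edge delays.
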